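\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Short Proofs of the $k$-Core Characterisations\\ in Network Threshold Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langtry, Taylor and Zhang describe the equilibria of a threshold game on a finite network with non-negative weights through the $1$-core of a rescaled network. They show that, with linear-quadratic payoffs and ties broken towards action $1$, this core is the unique subgame perfect outcome when agents move once each, publicly, in any order. We give a simpler proof of that theorem. It considers one play of the game, in which the members of the core are made to take action $1$, and shows that each would have done so anyway. It uses no induction on the number of agents, no Nash equilibria of auxiliary games and no fixed point theorem. Linear-quadratic payoffs can be replaced by any threshold preferences under which action $0$ pays a constant. We also derive their characterisations of the pure Nash equilibria by a standard direct argument that avoids the peeling algorithm.

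\medskip
\noindent\emph{JEL Codes:} C72, D85\\
\emph{Keywords:} threshold games, networks, $k$-core, sequential moves, cohesive sets
\end{abstract}

In a threshold game, an agent wants to take an action once the weight of her links to others who take it reaches her threshold. Such games often have many equilibria, since a group can stay inactive simply because each member expects the rest to. This raises two questions: how large the active group can be, and which group forms when agents decide one after another.

\citet{ltz}, henceforth LTZ, answer both for finite networks with non-negative weights and arbitrary thresholds. They rescale the network so that every threshold becomes one. The $1$-core of the rescaled network is the maximal Nash equilibrium, and related cores describe the other pure equilibria. Their sequential theorem adds linear-quadratic payoffs and ties broken towards action $1$. It says that the same core is then the unique subgame perfect outcome, for every order of publicly observed moves.\footnote{We follow the revised version of LTZ, in which the extreme equilibria are Proposition~2, the other equilibria Proposition~3, and the sequential theorem Proposition~4.}

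This note proves the sequential theorem in two short steps. Call a group \emph{cohesive} if each member's threshold is met from within the group. The core is the largest such group. An agent who takes action $1$ in equilibrium foresees that her threshold will be met, so the active agents are cohesive and lie in the core. For the reverse inclusion, make the members of the core take action $1$, and let everyone else follow their equilibrium strategies. If this overrules anyone, consider the last agent it overrules. After her, equilibrium play alone completes the core, so she would have chosen action $1$ herself. Hence nobody is overruled.

We also prove the simultaneous-move characterisations, so that all three results rest on the definitions alone. The results are due to LTZ, and our argument for the simultaneous game is a standard one. What we offer as new is the proof of the sequential theorem.

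\subsection*{Related Literature}
The only earlier proof of the sequential theorem that we know is LTZ's, and we compare the two in Section~\ref{sec:seq}. The closest precedent for our argument is \citet[Proposition~1]{fs}. They work backwards from the last mover to show that, under a condition making universal adoption attractive to every firm, all firms switch to a new standard. Our second step adapts their idea to a subset of the agents. The point is that the behaviour of agents outside the subset never has to be worked out. \citet{mn} obtain maximal participation from a sequential mechanism. \citet[Corollary~1]{pan} obtains full participation in a multi-round game with irreversible actions, by induction on the number of players.

Cohesive sets come from \citet{morris}, the $k$-core from \citet{seidman}, and its link to the maximal equilibrium under a common threshold from \citet{gg}. \citet{acfv} give a graph-theoretic description of the equilibria on weighted directed networks. Our treatment of the extreme equilibria is the argument of \citet{tarski}, written out for subsets of a finite set. LTZ use the same reasoning in proving their Proposition~1, on cohesive sets.

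Order independence also has a counterpart in computer science. By the principle of \citet{bekic}, the greatest solution of a monotone system of equations can be found one variable at a time, in any order. See \citet{mader} for Boolean systems and \citet{np} for a recent treatment. We do not use this principle.

\section{Model}

\paragraph{Agents and links.} The set of agents $N$ is finite. The link from $i$ to $j$ has weight $G_{ij}\ge 0$, with $G_{ii}=0$. For $S\subseteq N$, write
\[
g_i(S)=\sum_{j\in S}G_{ij},\qquad d_i=g_i(N).
\]
Note that $g_i(S)$ weakly increases as $S$ grows, and does not depend on whether $i\in S$. LTZ take the network to be strongly connected, which we do not need.

\paragraph{Actions and payoffs.} Agent $i$ picks $x_i\in\{0,1\}$, and is \emph{active} if $x_i=1$. We identify a profile with its set $X$ of active agents. Her payoff is $u_i(x_i,g_i(X))$, and she has a threshold $k_i\in\mathbb{R}$ such that, for all $y$,
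\begin{equation}\label{eq:up}
u_i(1,y)\ge u_i(0,y)\iff y\ge k_i .
\end{equation}
We assume \eqref{eq:up} throughout. Information is complete, and equilibria are in pure strategies. Moves are simultaneous until Section~\ref{sec:seq}.

\subsection{Discussion: indifference at the threshold}
Two of the statements below use the mirror image of \eqref{eq:up}:
\begin{equation}\label{eq:down}
u_i(0,y)\ge u_i(1,y)\iff y\le k_i .
\end{equation}
Together, the two conditions say that an agent is indifferent exactly at her threshold. LTZ use this too, in their equations (2) and (3). It does not follow from \eqref{eq:up} alone, so we name it wherever it is needed.

\section{The Transformation and Cohesive Sets}
We first recall LTZ's construction.

\begin{defn}[Transformed network and its $1$-core]\label{def:core}
The network $H=H(G,\mathbf{k})$ has node set $N\cup\{s\}$, where $s$ is an extra ``shadow'' node. Fix $\eta\ge1$. Set $H_{ss}=0$ and, for $i,j\in N$, set $H_{si}=\eta$ and
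\[
(H_{ij},\,H_{is})=
\begin{cases}
(G_{ij}/k_i,\;0) & \text{if } k_i>0,\\
(G_{ij},\;1) & \text{if } k_i=0,\\
(G_{ij}/|k_i|,\;2) & \text{if } k_i<0.
\end{cases}
\]
Its \emph{$1$-core} $C(H,1)$ is the largest set of nodes $T$ satisfying
\begin{equation}\label{eq:core}
\sum_{j\in T}H_{ij}\ge 1\quad\text{for every } i\in T.
\end{equation}
\end{defn}

The largest such set exists: weights are non-negative, so the union of all sets satisfying \eqref{eq:core} satisfies it too. Write $K=C(H,1)\cap N$ for the agents in the $1$-core.

\begin{defn}[Cohesive set]
A set $S\subseteq N$ is \emph{$\mathbf{k}$-cohesive}, or just \emph{cohesive}, if $g_i(S)\ge k_i$ for every $i\in S$.
\end{defn}

Undoing the rescaling gives the only fact about $H$ that we use.

\begin{lem}\label{lem:core}
For any thresholds $\mathbf{k}$, the set $K$ is cohesive and contains every cohesive set.
\end{lem}

All proofs are in Appendix~\ref{sec:proofs}.

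\section{Characterising Nash Equilibria}\label{sec:nash}

\subsection{Extreme Equilibria}
Let $\tilde{\mathbf{k}}=\mathbf{d}-\mathbf{k}$, $\tilde H=H(G,\tilde{\mathbf{k}})$ and $\tilde K=C(\tilde H,1)\cap N$.

\begin{prop}[LTZ, Proposition 2]\label{prop:extreme}
(i) The set $K$ is a Nash equilibrium, and it contains every Nash equilibrium.

\noindent (ii) If \eqref{eq:down} holds, then $N\setminus\tilde K$ is a Nash equilibrium, and it is contained in every Nash equilibrium.
\end{prop}

Cohesiveness says exactly that no active agent wants to switch. At the largest cohesive set no inactive agent wants to switch either, since adding her would give a larger cohesive set. Part (ii) is part (i) with the names of the actions exchanged. The existence of the extreme equilibria is part of the conclusion, and there is no need to track the peeling algorithm that computes the core.

\subsection{All Equilibria}
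For $M\subseteq N$, let $H[M]$ and $\tilde H[M]$ be the restrictions of $H$ and $\tilde H$ to $M\cup\{s\}$. We keep the shadow node, as LTZ do in their Online Appendix, because it carries the incentives of agents with $k_i\le0$.

\begin{prop}[LTZ, Proposition 3 and its extension to indifferences]\label{prop:all}
Let $M\subseteq N$.

\noindent (i) Suppose no agent is indifferent at any profile. Then $M$ is a Nash equilibrium if and only if $M\subseteq C(H[M],1)$ and $i\notin C(H[M\cup\{i\}],1)$ for every $i\in N\setminus M$.

\noindent (ii) Suppose instead that \eqref{eq:down} holds. Then $M$ is a Nash equilibrium if and only if $M\subseteq C(H[M],1)$ and $N\setminus M\subseteq C(\tilde H[N\setminus M],1)$.
\end{prop}

In each part, Lemma~\ref{lem:core} turns the two conditions into the best response conditions of the active and the inactive agents.

\section{Robustness to the Order of Moves}\label{sec:seq}
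Now let the agents move one at a time in a fixed, commonly known order. Each moves once and sees all earlier moves. LTZ use the linear-quadratic payoffs
\[
u_i=a_ix_i-\tfrac12c_ix_i^2+\phi_i x_i\,g_i(X),\qquad a_i\ge0,\quad c_i>0,\quad \phi_i>0 .
\]
Since $x_i^2=x_i$, these equal $\phi_ix_i\,(g_i(X)-k_i)$ with $k_i=(c_i/2-a_i)/\phi_i$. So \eqref{eq:up} holds, and action $0$ pays zero whatever others do. We need only these two features.

\begin{prop}[LTZ, Proposition 4, under a weaker assumption on payoffs]\label{prop:seq}
Suppose that, for each $i$, the payoff $u_i(0,y)$ does not depend on $y$, as is the case with linear-quadratic payoffs. Then, for every order of moves, there is exactly one subgame perfect equilibrium in which all ties are broken towards action $1$. In its outcome, agent $i$ is active if and only if $i\in C(H,1)$.
\end{prop}

\paragraph{Comparison with the earlier proof.} LTZ argue by induction on the number of agents. Fixing the first mover's action gives two continuation games, and the induction hypothesis replaces each with the maximal equilibrium of its simultaneous-move version. They next show that the maximal equilibrium of the whole game restricts to that of the matching continuation game. They then treat two cases for the first mover, one of which uses complementarity to extend a profile to a Nash equilibrium. Finally, their Proposition~2 identifies the maximal equilibrium with the core.

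Our proof has none of these steps, and it does not use Section~\ref{sec:nash}. Backward induction is used only to define the equilibrium. After that, the proof compares the equilibrium play with one other play of the same game. It never determines what follows when a member of the core declines, or when an outsider joins.

\paragraph{The role of the constant payoff.} The assumption on $u_i(0,\cdot)$ cannot simply be dropped. Take two agents with $G_{12}=G_{21}=1$, $k_1=2$, $k_2=\frac12$ and $u_i(x_i,y)=x_i(y-k_i)+2y$. Only the empty set is cohesive, so $K=\emptyset$. If agent $1$ moves first, agent $2$ copies her. Agent $1$ therefore gets $1$ from action $1$ and $0$ from action $0$, and both end up active.\footnote{Both payoffs are strictly increasing in $y$. The example thus shows that strictly positive spillovers are not enough, although that was the hypothesis of Proposition~2(iii) in the preliminary June 2024 version of LTZ. The revised version does not make that claim.}

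\section{Conclusion}
The agents in LTZ's $1$-core form the largest group whose members meet one another's thresholds, and their equilibrium characterisations follow directly from this description. When action $0$ pays a constant and ties go to action $1$, publicly observed sequential moves select this group. Those who act must be cohesive, and no member of the core can be the last one who needs to be made to act. Neither fact refers to a particular order of moves, which is why the order does not matter.

\appendix
\section{Proofs}\label{sec:proofs}

\paragraph{Proof of Lemma~\ref{lem:core}.}
If $k_i>0$, then for every set of nodes $T$,
\begin{equation}\label{eq:scale}
\sum_{j\in T}H_{ij}\ge1\iff g_i(T\cap N)\ge k_i .
\end{equation}
Taking $T=C(H,1)$ gives $g_i(K)\ge k_i$ for each $i\in K$ with $k_i>0$. The same inequality is automatic when $k_i\le0$. So $K$ is cohesive.

Now let $S$ be cohesive and non-empty. The set $T=S\cup\{s\}$ satisfies \eqref{eq:core}: at agents with $k_i>0$ by \eqref{eq:scale}, at agents with $k_i\le0$ because $H_{is}\ge1$, and at $s$ because $\eta|S|\ge1$. So $S\subseteq K$. \hfill\qed

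\paragraph{Proof of Proposition~\ref{prop:extreme}.}
\textbf{Part (i).} By \eqref{eq:up}, all active agents in a profile $X$ are best responding if and only if $X$ is cohesive. By Lemma~\ref{lem:core}, every equilibrium therefore lies in $K$, and the members of $K$ are best responding at the profile $K$. If some $i\notin K$ had $g_i(K)\ge k_i$, then $K\cup\{i\}$ would be cohesive, contradicting Lemma~\ref{lem:core}. So every $i\notin K$ strictly prefers action $0$, and $K$ is an equilibrium.

\textbf{Part (ii).} By \eqref{eq:down}, action $0$ is a best response for $i$ at $X$ if and only if $g_i(X)\le k_i$, that is, if and only if $g_i(N\setminus X)\ge\tilde k_i$. Exchanging the names of the actions thus gives a game satisfying \eqref{eq:up} with thresholds $\tilde{\mathbf{k}}$. By part (i), $\tilde K$ is the set of inactive agents in some equilibrium, and contains the set of inactive agents in every equilibrium. \hfill\qed

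\paragraph{Proof of Proposition~\ref{prop:all}.}
The network $H[M]$ is the transformation of the restriction of $(G,\mathbf{k})$ to $M$. By Lemma~\ref{lem:core}, the agents in $C(H[M],1)$ form the largest cohesive subset of $M$. So $M\subseteq C(H[M],1)$ holds exactly when $M$ is cohesive, that is, when all active agents are best responding. Assume this, and consider the inactive agents.

\textbf{Part (i).} An agent $i\notin M$ lies in a cohesive subset of $M\cup\{i\}$ only if $g_i(M)\ge k_i$. Conversely, that inequality makes $M\cup\{i\}$ itself cohesive. So $i\notin C(H[M\cup\{i\}],1)$ exactly when $g_i(M)<k_i$. With no indifferences, this is exactly when action $0$ is a best response for $i$.

\textbf{Part (ii).} By Lemma~\ref{lem:core} again, $N\setminus M\subseteq C(\tilde H[N\setminus M],1)$ exactly when $N\setminus M$ is $\tilde{\mathbf{k}}$-cohesive. This says that $g_i(M)\le k_i$ for all $i\notin M$, which by \eqref{eq:down} says that all inactive agents are best responding. \hfill\qed

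\paragraph{Proof of Proposition~\ref{prop:seq}.}
The game is finite and has perfect information. With ties broken towards action $1$, backward induction leaves one choice at every history, and so gives exactly one subgame perfect equilibrium, $\pi$. Since action $0$ pays the same in every outcome, \eqref{eq:up} gives the following rule at every history.

\begin{quote}
$(\ast)$\quad $\pi$ tells the mover $i$ to choose $1$ if and only if $g_i(Z)\ge k_i$, where $Z$ is the final active set when she chooses $1$ and all later movers follow $\pi$.
\end{quote}

\noindent Let $X$ be the active set when everyone follows $\pi$.

\smallskip
\textbf{Step 1: $X\subseteq K$.} When an agent $i\in X$ moves on the equilibrium path, her set $Z$ is $X$. So $g_i(X)\ge k_i$ by $(\ast)$. Thus $X$ is cohesive, and $X\subseteq K$ by Lemma~\ref{lem:core}.

\smallskip
\textbf{Step 2: $K\subseteq X$.} Consider the play in which every member of $K$ chooses $1$ and everyone else follows $\pi$. Let $Y\supseteq K$ be its active set. Suppose some move in this play departs from $\pi$, and let $i$ make the last such move. Then $i\in K$, she chooses $1$, and all later moves follow $\pi$. So her set $Z$ is $Y$. As $K$ is cohesive,
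\[
g_i(Y)\ge g_i(K)\ge k_i .
\]
By $(\ast)$, $\pi$ tells her to choose $1$, so her move was not a departure. This contradiction shows that every move follows $\pi$. Hence $X=Y\supseteq K$. \hfill\qed

\end{document}
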